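# Tight Round and Delay Bounds for Group-Based Hierarchical Split Learning With a Strongly Convex Global Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—Group-based hierarchical split learning (GHSL) places $N$ users in $M$ groups of size $K$, visits the users of each group in turn, and runs the groups concurrently. Its designers treat the number of training rounds as an unknown function of the grouping. In this paper, we determine the best worst-case value of this function up to absolute constants. We assume smooth convex user losses with a strongly convex average and condition number $\kappa\ge N$, and we restrict neither dimension nor heterogeneity. A small relative error $\varepsilon$ takes $\Theta(\sqrt{\kappa/K}\log(1/\varepsilon))$ rounds. The lower bound has no logarithmic loss in $M$. It covers randomized schemes with adaptive regrouping and any dimension-independent bound on the number and norm of local queries. Quadratic losses are strictly easier. For linear-span schemes, their round complexity is smaller by a factor of order $\sqrt{\min\{K,\log(eM)\}}$, which is attained by extrapolating the averaged iterates. For identical users sharing the bandwidth and the server, the largest delay gain of grouping over the better of optimal sequential and optimal parallel training is $\Theta(N^{1/4})$. For quadratics and linear-span schemes, it is $\Theta(N^{1/4}\sqrt{\log N})$.**

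***Index Terms*—Hierarchical split learning, lower bounds, round complexity, user grouping.**

## I. Introduction

Edge devices often hold useful data but cannot train a complete model. Split learning moves most layers to a server, which then serves the devices one at a time [2]. Each device builds on the progress of its predecessors, but a round is long. Parallel variants shorten the round and give up this sequential progress [3].

Zhang, Wu, Song, and Shen proposed GHSL as a compromise [1]. Training is sequential inside a group and parallel across groups. They minimize the product of the per-round delay and the number of rounds, and report delay reductions of up to 19%. Their convergence bound contains a term that does not vanish with time, and they estimate the number of rounds by Gaussian process regression. This leaves open how much any grouping rule, combined with any update rule, could gain.

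In this paper, we answer this question for smooth convex user losses with a strongly convex average. The difficulty is the dependence on $M$. The usual hard instances hide each link of a chain at randomly chosen users. Among many groups, one is lucky and crosses several links in a round, so the resulting bounds lose logarithmic factors in $M$. We show that this loss can be removed for general convex losses, while part of it is a real speedup for quadratics.

Let $N=MK$ and $\ell=\min\{K,\log(eM)\}$. For $\kappa\ge N\ge2$, $\varepsilon\le1/256$, and unrestricted dimension, the contributions are the following.

1) We construct convex losses on which no group of $K$ users can cross more than one link per round. This gives the round complexity $\Theta(\sqrt{\kappa/K}\log(1/\varepsilon))$ for randomized schemes with bounded queries (Theorems 1 and 3).
2) We show that the round complexity of quadratic losses is $\Theta(\sqrt{\kappa/(K\ell)}\log(1/\varepsilon))$ for linear-span schemes (Theorems 2 and 4). The lower bound holds even if the grouping is chosen with full knowledge of the data.
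3) For identical users, we derive an order-optimal number of groups and the largest possible delay gain from grouping (Theorem 5).

Section II discusses earlier work, and Section III fixes the model. Section IV proves the lower bounds. Sections V and VI describe and analyze matching schemes. Section VII treats delay, and Section VIII concludes.

## II. Related Work

One line of work analyzes fixed update rules. For example, Li and Lyu give sharp bounds for sequential federated learning [4]. Another line bounds whole classes of algorithms, using variants of Nesterov's chain [11]. Arjevani and Shamir divide the odd and even links between machines [6]. Woodworth and Srebro handle randomized finite-sum algorithms through random embeddings and flat regions [7]. We use both devices.

The closest result is due to Lee et al. [5]. With $K$ functions placed on each machine before training, they prove a lower bound of order $\sqrt{\kappa/K}\log(1/\varepsilon)$, up to logarithmic factors, for a class of first-order methods. Their upper bound has an extra factor $\log(1+\kappa/K)$ and uses resampled data. Wang allows adaptive cohorts in a zero-respecting model without sequential groups [10]. For stochastic oracles, Woodworth et al. leave a $\log^2M$ gap in the error [8]. Novoselov et al. recently obtained bounds under interpolation that leave such a gap for both convex and quadratic losses [9].

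On the algorithmic side, we use the gradient correction of SVRG [12] and the momentum of MiG [13], a simplification of Katyusha. Shamir analyzed SVRG without replacement for least squares [15]. Our treatment of such sampling adapts the exchange coupling of Nagaraj et al. [14]. Accelerating the mean of local steps on a quadratic appears in [9], and extrapolating stochastic iterates appears in [16]. Balancing a logarithmic Chebyshev degree against variance is familiar from support estimation [17].

In contrast to [5], our bounds allow regrouping in every round and match up to constants. At this precision, quadratics are not the worst case. The main new ingredients are the cone construction of Section IV-B and the extrapolated aggregation of Section V. We make no claim about the different oracle models of [8] and [9].

## III. Considered Scenario

User $i\in\{1,\dots,N\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$ of the whole model, and $F=\frac1N\sum_if_i$.

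*Assumption 1:* Every $f_i$ is convex and $L$-smooth.

*Assumption 2:* $F$ is $\mu$-strongly convex, and its minimizer is normalized by $\|x^\star\|\le1$.

Put $\kappa=L/\mu$ and $\Delta(x)=F(x)-F(x^\star)$. An output $\hat x$ is *$\varepsilon$-accurate* if $\mathbb E\Delta(\hat x)\le\varepsilon\Delta(0)$. Unlike [1], we impose no bound on the gradients or on their divergence across users.

In each round, the server partitions the users into ordered groups. When visited, user $i$ adaptively queries values, gradients, and proximal points of $f_i$. It knows all queries and answers from earlier rounds and from its predecessors in the group. All information is pooled when the round ends. We consider two classes of schemes.

- *Black-box schemes:* Groupings, queries, and the output are arbitrary measurable functions of a shared random seed and the available information. The number of queries and the norms of the queries and output have some finite bound independent of $d$.
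- *Span schemes:* Every query and the output lie in the linear span of the available gradients and proximal points. Groupings and coefficients may depend on the entire instance.

GHSL with exact local gradients, a common learning rate, and initial point $0$ is a span scheme. Logarithms are natural, $\|x\|_A^2=x^\top Ax$, and all implicit constants are absolute. Auxiliary symbols are local to their construction.

## IV. Lower Bound Analysis

### A. A Scalar Chain

For $\beta>0$ and $x=(x_0,\dots,x_J)$, let
$$\Phi(x)=\frac\mu2\|x\|^2-\mu x_0+\frac{\mu\beta}2\sum_{j=1}^J(x_{j-1}-x_j)^2 .$$
Let $\Phi_+$ be the same function with each difference replaced by its positive part. Define $\gamma>0$ by $2\beta(\cosh\gamma-1)=1$, so that $\gamma\le\beta^{-1/2}$.

*Lemma 1:* $\Phi$ and $\Phi_+$ have the same positive, decreasing minimizer $\xi$, with value $-\mu\xi_0/2$. For integers $0\le r\le J+1-1/\gamma$,
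$$\sum_{j\ge r}\xi_j^2\ge\frac{\xi_0}8\exp(-2r/\sqrt\beta).\tag{1}$$

*Proof:* The vector $\xi_j=c\cosh(\gamma(J+\frac12-j))$ satisfies $\partial_j\Phi=0$ for $j\ge1$, and $\partial_0\Phi=0$ fixes $c>0$. Since $\xi$ decreases, $\Phi_+$ has the same value and gradient there. The value of the quadratic $\Phi$ at its minimizer is half its linear term.

Adding the stationarity equations gives $\sum_j\xi_j=1$. With $q=e^{-\gamma}$, we have $\xi_0q^j\le\xi_j\le2\xi_0q^j$, and hence $\xi_0\ge(1-q)/2$. The tail is therefore at least $\xi_0^2q^{2r}/(2(1-q^2))\ge\xi_0q^{2r}/8$. □

### B. General Convex Losses

We replace each coordinate of the chain by a *level* spanned by $N$ shares, one per user. The useful direction is the average of all shares. A user's link passes nothing to the next level when its input is built from the shares of its own group.

Assume for now that $K\le N/2$. Put
$$\nu=\frac1K-\frac2N\in\Big[0,\frac1K\Big],\qquad p=\frac1K-\frac1N\ge\frac1{2K}.$$
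Choose a basis $a_1,\dots,a_N$ of $E=\mathbb R^N$ with $\langle a_i,a_k\rangle=\mathbf 1_{i=k}+\nu$. Its average $\bar a$ satisfies $\langle\bar a,a_i\rangle=\|\bar a\|^2=p$. Let $\hat a=\bar a/\sqrt p$ and $h_k=2\bar a-a_k$. Then
$$\langle h_k,a_i\rangle=\tfrac1K-\mathbf 1_{i=k},\qquad\langle h_k,\bar a\rangle=p,\qquad\|h_k\|^2=\|a_k\|^2=1+\nu\le2.\tag{2}$$

For $1\le|S|\le K$, let $a_S=\sum_{i\in S}a_i$, and let $P_S$ be the orthogonal projection onto $V_S=\operatorname{span}\{a_i:i\in S\}$. Taking inner products with the shares in $S$ shows that, for $i\notin S$,
$$P_Sa_i=\zeta_Sa_S,\qquad\zeta_S=\frac{\nu}{1+\nu|S|},\qquad0\le\zeta_S|S|\le\frac12.\tag{3}$$

Let $D_k$ be the convex cone generated by $\{a_S:k\in S,\ |S|\le K\}$. Define the polyhedral cone
$$C_k=\{(t\bar a+b,\ u')\in E\times E:\ t\ge0,\ b\in D_k,\ \langle a_k,u'\rangle\ge pt\}.$$

*Lemma 2:* (a) If $k\in S$ and $|S|\le K$, the maps $(I,P_S)$ and $(P_S,0)$ send $C_k$ into itself.

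(b) With $\chi=p/(2+2\nu)\ge1/(8K)$,
$$\frac1N\sum_k\operatorname{dist}^2\big((u,u'),C_k\big)\ge\chi\,\langle\hat a,u-u'\rangle_+^2 .$$
Equality holds if $u=x\hat a$ and $u'=x'\hat a$ with $x\ge x'\ge0$.

*Proof:* (a) The first map preserves $\langle a_k,u'\rangle$. For the second, (3) shows that $P_S\bar a$ is a positive multiple of $a_S$. It also shows that each generator of $D_k$ satisfies
$$P_Sa_{S'}=a_{S\cap S'}+|S'\setminus S|\,\zeta_Sa_S\in D_k.$$
Thus the image lies in $D_k\times\{0\}\subset C_k$.

(b) By (2), $\langle h_k,a_S\rangle=|S|/K-1\le0$ for every generator. Hence $C_k$ lies in the half-space $\langle h_k,u\rangle\le\langle a_k,u'\rangle$, and
$$\operatorname{dist}^2\big((u,u'),C_k\big)\ge\frac{(\langle h_k,u\rangle-\langle a_k,u'\rangle)_+^2}{2+2\nu}.$$
Both $h_k$ and $a_k$ average to $\sqrt p\,\hat a$, so Jensen's inequality gives the bound.

For equality, the nearest point of the half-space to $(x\hat a,x'\hat a)$ is the boundary point
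$$(x\hat a-sh_k,\ x'\hat a+sa_k),\qquad s=\frac{\sqrt p\,(x-x')}{2+2\nu}\ge0 .$$
It suffices to show that this point belongs to $C_k$. Let $b_k\in D_k$ be the average of the generators with $|S|=K$. Then
$$b_k=\frac{N-K}{N-1}a_k+\frac{N(K-1)}{N-1}\bar a,\qquad\langle h_k,b_k\rangle=0.$$
So $x\hat a-sh_k=t\bar a+s'b_k$ for some $s'\ge0$ and real $t$. The boundary equation now reads $pt=\langle a_k,x'\hat a+sa_k\rangle$. The right side is nonnegative, so the point lies in $C_k$. □

For $\theta\ge0$, let $Z=\{z\in E:|\langle a_i,z\rangle|\le\theta\text{ for all }i\}$ and $A_k=C_k+(Z\times Z)$. For $u=(u_0,\dots,u_J)\in E^{J+1}$, define
$$g_k(u)=-\frac\mu{\sqrt p}\langle a_k,u_0\rangle+\frac{L-\mu}4\sum_{j=1}^J\operatorname{dist}^2\big((u_{j-1},u_j),A_k\big).\tag{4}$$
The squared distance to a closed convex set is convex and 2-smooth. Links of equal parity use disjoint levels. Hence $g_k$ is convex and $(L-\mu)$-smooth.

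For $1\le r\le J$, let $W_{r,S}=E^{r-1}\times V_S\times\{0\}^{J+1-r}$.

*Lemma 3:* Let $k\in S$ and $|S|\le K$, and let $P$ be the orthogonal projection onto $W_{r,S}$. Then $g_k(u)\ge g_k(Pu)$ for all $u$, with equality if $\|u-Pu\|\le\theta/4$.

*Proof:* The linear term is unchanged because $a_k\in V_S$. On two adjacent levels, $P$ acts as a map $\Pi\in\{(I,I),(I,P_S),(P_S,0),(0,0)\}$.

Take $z\in Z$ and $w\perp V_S$ with $\|w\|\le\theta/4$. For $i\in S$, we have $\langle a_i,P_Sz+w\rangle=\langle a_i,z\rangle$. For $i\notin S$, (2) and (3) bound its absolute value by $\theta/2+\theta/2$. Thus $P_Sz+w\in Z$. The corresponding statements for the projections $I$ and $0$ are immediate. Together with Lemma 2(a), this gives
$$\Pi A_k+w\subset A_k\quad\text{whenever }\Pi w=0,\ \|w\|\le\theta/4.\tag{5}$$

Taking $w=0$ yields $\operatorname{dist}(y,A_k)\ge\operatorname{dist}(\Pi y,A_k)$. Conversely, suppose $\|y-\Pi y\|\le\theta/4$, and let $c\in A_k$ be nearest to $\Pi y$. By (5), the point $\Pi c+y-\Pi y$ lies in $A_k$. Its distance from $y$ is $\|\Pi y-\Pi c\|\le\|\Pi y-c\|$. □

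*Theorem 1:* Let $N\ge2$, $\kappa\ge2$, $K\le N$, and $T\ge1$. Consider a black-box or span scheme with $T$ rounds whose groups have at most $K$ users. The number of groups is arbitrary, and they may overlap or omit users. In some finite dimension, there is an instance satisfying Assumptions 1 and 2 on which
$$\mathbb E\Delta(\hat x)\ge\frac1{16}\exp\big(-36\,T\sqrt{K/\kappa}\big)\,\Delta(0)>0.$$

*Proof:* We prove the bound for $K\le N/2$ with 12 in place of 36. If $K>N/2$, cut each group into at most three consecutive pieces of size at most $\lfloor N/2\rfloor$. Running the pieces in three successive rounds then gives the stated bound.

*Step 1: the minimizer.* Let $\beta=(\kappa-1)\chi/2\ge\kappa/(32K)$ and $J\ge T+1/\gamma$. Put
$$G_\theta(u)=\frac\mu2\|u\|^2+\frac1N\sum_kg_k(u),$$
and let $u^\theta$ be its minimizer. Since $\|\nabla G_\theta(0)\|=\mu$, we have $\|u^\theta\|\le1$.

By Lemma 2(b), $G_0(u)\ge\Phi_+\big((\langle\hat a,u_j\rangle)_j\big)$, with equality at $u_j=\xi_j\hat a$. Hence $u^0_j=\xi_j\hat a$ and $G_0(0)-\min G_0=\mu\xi_0/2$. As $\theta\to0$, $G_\theta\to G_0$ uniformly on the unit ball, so the minima and minimizers converge. By (1),
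$$\lim_{\theta\to0}\frac{\frac\mu2\sum_{j\ge T}\|u_j^\theta\|^2}{G_\theta(0)-\min G_\theta}=\frac{\sum_{j\ge T}\xi_j^2}{\xi_0}\ge\frac18\exp\big(-12\,T\sqrt{K/\kappa}\big).\tag{6}$$

*Step 2: the oracle.* For a linear isometry $U:E^{J+1}\to\mathbb R^d$, let
$$f_k(x)=\frac\mu2\|x\|^2+g_k(U^\top x).$$
Assumptions 1 and 2 hold with $x^\star=Uu^\theta$. For user $k$ in group $S$ in round $r$, take $P$ as in Lemma 3 and define the *ideal loss*
$$f_k^\circ(x)=\frac\mu2\|x\|^2+g_k(PU^\top x).$$
It depends on $U$ only through the restriction of $U$ to $W_{r,S}$.

Call a query $x$ *good* if $\|(I-P)U^\top x\|\le\theta/4$. By Lemma 3, $f_k\ge f_k^\circ$, with equality at good points. Their values and gradients therefore agree at such points. The proximal map of $f_k^\circ$ multiplies $(I-P)U^\top x$ by a number in $(0,1)$. Thus the ideal proximal point of a good query is good, and it is also the proximal point for $f_k$.

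For a span scheme, take $U=I$ and $\theta=0$. Queries in $W_{r,S}$ then have answers in $W_{r,S}$. By induction, $\hat x$ vanishes on the levels $j\ge T$. Strong convexity and (6) finish this case.

*Step 3: black-box schemes.* Take $\theta>0$, draw $U$ uniformly, and run the scheme on the ideal losses. The groups of round $r$ are determined by the seed and by $U$ on levels $0,\dots,r-2$. Given these, each query of group $S$ is determined by $U$ on $W_{r,S}$.

Conditionally on this information, $U$ maps $W_{r,S}^\perp$ uniformly into $(UW_{r,S})^\perp$. With $d_0=N(J+1)$, the conditional mean of $\|(I-P)U^\top x\|^2$ is therefore at most $d_0\|x\|^2/(d-d_0)$. The same bound holds for the levels $j\ge T$ of $U^\top\hat x$.

Apply Markov's inequality and a union bound. With probability tending to one as $d\to\infty$, all queries are good and these levels of $U^\top\hat x$ have total norm at most $\theta/4$. On this event, the true and ideal runs coincide by Step 2.

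Finally, $\Delta(\hat x)\ge\frac\mu2\|U^\top\hat x-u^\theta\|^2$. Choose $\theta$ small and then $d$ large. The expected relative error is then at least half the bound in (6), and some fixed $U$ attains this. □

*Remark 1:* The construction is symmetric in the users, so there is no lucky group. Its nonlinearity is necessary, because Theorem 4 shows that the same bound fails for quadratics.

### C. Quadratic Losses

*Theorem 2:* Let $N\ge2$, $\kappa\ge2$, $K\le N$, $T\ge1$, and $\ell=\min\{K,\log(eM)\}$. There is one quadratic instance satisfying Assumptions 1 and 2 with the following property. Every $T$-round span scheme using at most $M$ groups of at most $K$ users per round has
$$\Delta(\hat x)\ge\frac18\exp\big(-136\,T\sqrt{K\ell/\kappa}\big)\,\Delta(0)>0.$$

*Proof:* Let $h=\max\{1,\lfloor K/(2\ell)\rfloor\}$. Then $h\le N/2$ and $\ell\le K/h\le4\ell$. Choose $2h$ disjoint sets of $s=\lfloor N/(2h)\rfloor\ge N/(4h)$ users, labeled by $\{0,1\}\times\{1,\dots,h\}$. Put
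$$\beta=\frac{(\kappa-1)s}{2N}\ge\frac{\kappa\ell}{16K},\qquad J\ge KT+1/\gamma.$$

Use one copy $x^\sigma\in\mathbb R^{J+1}$ of the chain for every $\sigma\in\{1,\dots,h\}^J$. In copy $\sigma$, link $j$ is owned by the users labeled $(j\bmod2,\sigma_j)$. Set
$$f_i(x)=\sum_\sigma\Big[\frac\mu2\|x^\sigma\|^2-\mu x_0^\sigma+\frac{L-\mu}4\sum_{j\text{ owned by }i}(x^\sigma_{j-1}-x^\sigma_j)^2\Big].$$
No user owns adjacent links, so $f_i$ is $L$-smooth. Moreover, $F=\sum_\sigma\Phi(x^\sigma)$. Scaling the linear term enforces $\|x^\star\|\le1$ without affecting the argument.

Fix any realized sequence of groupings. Give each copy a counter, initially 0. Inside a group, a user raises the counter from $r$ to $r+1$ if it owns link $r+1$. At the end of a round, take the maximum over the groups.

If a user does not own link $r+1$, its gradient and proximal maps preserve support in $\{0,\dots,r\}$. If it does, it does not own link $r+2$. Thus the counter bounds the support of every available vector in that copy.

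Now draw $\sigma$ uniformly, and let $X$ be the increase of its counter in one round. The event that this round starts at $r$ depends only on $\sigma_1,\dots,\sigma_{r+1}$. If $X\ge n+1$, some group contains, in order, owners of links $r+2,\dots,r+n+1$. Therefore
$$\Pr(X\ge n+1)\le M\binom Knh^{-n}\le M\frac{(4\ell)^n}{n!}\le Me^{8\ell}2^{-n}.$$
If $\ell=\log(eM)$, summing these probabilities, each capped at 1, gives $\mathbb EX\le13\ell+3\le16\ell$. Otherwise $X\le K=\ell$.

Hence the final counter $r_\sigma\le KT$ satisfies $\mathbb E(r_\sigma+1)\le17\ell T$. Strong convexity, (1), and Jensen's inequality give
$$\frac{\Delta(\hat x)}{\Delta(0)}\ge\frac18\,\mathbb E\exp\Big(-\frac{2(r_\sigma+1)}{\sqrt\beta}\Big)\ge\frac18\exp\Big(-\frac{34\ell T}{\sqrt\beta}\Big).$$
The bound on $\beta$ completes the proof. □

## V. Proposed Matching Schemes

Let $N=MK$ and $\eta=1/(52L)$. An *epoch* takes two rounds and maps $(w,z)$ to $(w^+,z^+)$. It uses a parameter $\tau\in(0,\frac12]$. Option I, which is MiG [13] run without replacement, applies to all losses. Option II applies to quadratics when $K\ge2$ and $M\ge M_0=(4\cdot10^5)^4$.

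1) *Gradient Collection:* Set $y=(1-\tau)w+\tau z$. The anchor is $\bar x=w$ in Option I and $\bar x=y$ in Option II. One round computes $\nabla F(\bar x)$.

2) *Group Training:* The server cuts a fresh uniform permutation $\pi$ into $M$ consecutive groups. The first group runs
$$x_0=y,\qquad x_{t+1}=x_t-\eta\big(\nabla f_{\pi_{t+1}}(x_t)-\nabla f_{\pi_{t+1}}(\bar x)+\nabla F(\bar x)\big)\tag{7}$$
for $0\le t<K$. The other groups do the same with their own users.

3) *Aggregation:* Option I uses the first group only:
$$w^+=\frac1K\sum_{t=1}^Kx_t,\qquad z^+=z+\frac{x_K-y}\tau.$$

For Option II, let $n=\min\{K,\lfloor\frac18\log M\rfloor\}$ and $k=\lfloor K/n\rfloor$. Then $n\ge\max\{2,\ell/16\}$ and $k\ge K/(2n)$. With the Chebyshev polynomials $\mathcal T_j$, define the Fejér polynomial
$$q(s)=\frac1{n^2}\sum_{i,j=0}^{n-1}\mathcal T_{|i-j|}(s)=\sum_{j=0}^{n-1}c_js^j.$$
Each group returns
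$$Y=\sum_{j=0}^{n-1}c_jY_j,\qquad Y_j=\frac1k\sum_{t=jk}^{(j+1)k-1}(y-x_t).$$
The server averages these $M$ vectors into $D$ and sets
$$w^+=y-D,\qquad z^+=z-\frac D{4\tau}.$$

4) *Restart:* A *stage* starts with $w=z$, runs $\lceil4/\tau\rceil$ epochs, and returns the average of the points $w^+$. The scheme runs $\lceil\log_2(1/\varepsilon)\rceil$ successive stages from 0. We take $\tau=\min\{\frac12,Q^{-1/2}\}$, where $Q=52\kappa/K$ in Option I and $Q=320(1+52\kappa/(nK))$ in Option II.

Both options are span schemes. By smoothness and $\|x^\star\|\le1$, their queries are bounded independently of $d$, so they are also black-box schemes. A visit needs at most two gradients and a constant number of model vectors. The linear combinations can be formed separately on the user-side and server-side parameters.

## VI. Convergence Analysis

Expectations within an epoch are conditional on its input.

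*Lemma 4:* Suppose a norm satisfies $\|x-x^\star\|_*^2\le2Q\Delta(x)$ for all $x$, and every epoch satisfies
$$\mathbb E\Big[\Delta(w^+)+\frac{\tau^2}2\|z^+-x^\star\|_*^2\Big]\le(1-\tau)\Delta(w)+\frac{\tau^2}2\|z-x^\star\|_*^2.\tag{8}$$
For $\varepsilon\le\frac12$, the scheme is then $\varepsilon$-accurate after $O((1+\sqrt Q)\log(1/\varepsilon))$ rounds.

*Proof:* Summing (8) over a stage started at $w_0$ gives
$$\tau\sum_{j\ge1}\mathbb E\Delta(w_j)\le(1+\tau^2Q)\Delta(w_0)\le2\Delta(w_0).$$
By convexity, each stage halves the expected error. □

Let $\varphi_i(x)=f_i(x)-f_i(\bar x)-\langle\nabla f_i(\bar x),x-\bar x\rangle\ge0$, and let $\varphi$ be their average. Below, sums over $t$ run over $0\le t<K$. Put
$$m_t=\mathbb E\varphi_{\pi_{t+1}}(x_t),\quad v_t=\mathbb E\|\nabla\varphi_{\pi_{t+1}}(x_t)\|^2,\quad V=\sum_tv_t,\quad\Xi=\sum_tm_t+3\eta V.$$

*Lemma 5:* The iterates (7) satisfy
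$$\sum_t\mathbb E\varphi(x_t)\le\Xi,\qquad\sum_t\sum_{s=1}^t\mathbb E\varphi_{\pi_s}(x_t)\le K\Xi,\qquad\sum_t\mathbb E\|\nabla\varphi(x_t)\|^2\le4V.$$

*Proof:* For $1\le s\le t$, let $x_t'$ be the iterate obtained after exchanging $\pi_s$ and $\pi_{t+1}$. Then $(\pi_s,x_t)$ has the same law as $(\pi_{t+1},x_t')$. Up to time $t$, the two runs use different users only at step $s$. Every step is nonexpansive, so $\mathbb E\|x_t-x_t'\|^2\le4\eta^2v_{s-1}$. Smoothness and Cauchy–Schwarz give
$$\mathbb E\varphi_{\pi_s}(x_t)\le m_t+2\eta\sqrt{v_tv_{s-1}}+2L\eta^2v_{s-1}\le m_t+\eta v_t+2\eta v_{s-1},$$
$$\mathbb E\|\nabla\varphi_{\pi_s}(x_t)\|^2\le2v_t+8L^2\eta^2v_{s-1}\le2v_t+2v_{s-1}.$$
For $t<s\le N$, these expectations equal $m_t$ and $v_t$. Summing over $s\le t$ and over $t$ proves the second claim. Averaging over all $s\le N$ and summing over $t$ proves the others, using Jensen's inequality for the third. □

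### A. General Convex Losses

*Theorem 3:* Let $N=MK$ and $\varepsilon\le\frac12$. Under Assumptions 1 and 2, Option I is $\varepsilon$-accurate after $O((1+\sqrt{\kappa/K})\log(1/\varepsilon))$ rounds.

*Proof:* Let $u=(1-\tau)w+\tau x^\star$. The functions
$$\tilde f_i(x)=F(w)+\langle\nabla F(w),x-w\rangle+\varphi_i(x)$$
average to $F$. With $i=\pi_{t+1}$ and $g_t=\nabla\tilde f_i(x_t)$, the step is $\delta=x_{t+1}-x_t=-\eta g_t$. Hence
$$2\eta\langle g_t,x_{t+1}-u\rangle=\|x_t-u\|^2-\|x_{t+1}-u\|^2-\|\delta\|^2.$$
Combine this with smoothness of $F$ and the inequality $\langle a,\delta\rangle-\|\delta\|^2/(4\eta)\le\eta\|a\|^2$, where $a=\nabla F(x_t)-g_t$. We obtain
$$F(x_{t+1})\le F(x_t)+\langle g_t,u-x_t\rangle+\eta\|\nabla\varphi(x_t)-\nabla\varphi_i(x_t)\|^2+\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\eta}.$$

Every convex $L$-smooth $f$ satisfies $f(b)\ge f(a)+\langle\nabla f(a),b-a\rangle+\|\nabla f(b)-\nabla f(a)\|^2/(2L)$ [11]. Apply this to $\tilde f_i$ with $a=x_t$ and $b\in\{x^\star,w\}$. Since $\tau\le\frac12$,
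$$\langle g_t,u-x_t\rangle\le\tau\tilde f_i(x^\star)+(1-\tau)F(w)-\tilde f_i(x_t)-\frac{\|\nabla\varphi_i(x_t)\|^2}{4L}.$$

Note that $F-\tilde f_i=\varphi-\varphi_i$ and $\mathbb E\tilde f_i(x^\star)=F(x^\star)$. Sum over $t$ and take expectations. By Lemma 5, the error terms total at most $3\eta V+10\eta V-V/(4L)=0$.

Finally, $x_0-u=\tau(z-x^\star)$ and $x_K-u=\tau(z^+-x^\star)$. Dividing by $K$ and using convexity gives (8) with $\|x\|_*^2=\|x\|^2/(\eta K)$. Lemma 4 applies with $Q=52\kappa/K$. □

### B. Quadratic Losses

Consider Option II. Let $B_i=\eta\nabla^2f_i$, let $B$ be their average, and put $g=\eta\nabla F(y)$ and $d_t=y-x_t$. Then
$$d_0=0,\qquad d_{t+1}=(I-B_{\pi_{t+1}})d_t+g.$$
Let $d_t^\circ$, $Y_j^\circ$, and $Y^\circ$ be the corresponding vectors when every $B_i$ is replaced by $B$. Define
$$\psi(\lambda)=1-q\big((1-\lambda)^k\big)\cdot\frac1k\sum_{r=0}^{k-1}(1-\lambda)^r,\qquad\Lambda=B\,\psi(B)^{-1}.$$

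*Lemma 6:* We have $\sum_j|c_j|\le3^n$, $Y^\circ=\Lambda^{-1}g$, and
$$B\preceq\Lambda\preceq80\Big(B+\frac I{nK}\Big).\tag{9}$$

*Proof:* The Chebyshev recurrence bounds the sum of the absolute coefficients of $\mathcal T_j$ by $3^j$, which proves the first claim. The second follows from $d_t^\circ=B^{-1}(I-(I-B)^t)g$ and $q(1)=1$.

For $s=\cos2\alpha\in[0,1]$ with $0\le\alpha\le\pi/4$, we have
$$q(s)=\Big(\frac{\sin n\alpha}{n\sin\alpha}\Big)^2\in[0,1].$$
If $\alpha\ge\pi/(2n)$, then $n\sin\alpha\ge\sqrt2$, so $q(s)\le\frac12$. Otherwise,
$$1-q(s)=\frac2{n^2}\sum_{i,j}\sin^2((i-j)\alpha)\ge\frac{4(n^2-1)\alpha^2}{3\pi^2}\ge\frac{n^2(1-s)}{20}.$$
For $\lambda\in(0,1]$, we also have $1-(1-\lambda)^k\ge\frac12\min\{1,k\lambda\}$. Together these give $\frac1{80}\min\{1,nK\lambda\}\le\psi(\lambda)\le1$, which implies (9). □

*Lemma 7:* Let $G=\|g\|_{\Lambda^{-1}}$ and $b=\mathbb ED-\Lambda^{-1}g$. Then
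$$\|\Lambda b\|_{B^{-1}}\le G/4,\qquad\mathbb E\|D-\mathbb ED\|_\Lambda^2\le G^2/16.$$

*Proof:* Put $A=B+I/K$ and $\Gamma=\|g\|_{A^{-1}}$. By (9), $\Lambda\preceq80A$, and so $\Gamma^2\le80G^2$. The matrices $A$, $B$, and $\Lambda$ commute.

*Step 1: size of the iterates.* Let $e_t=\mathbb E\|d_t\|^2_{B_{\pi_{t+1}}}=2\eta m_t$ and $\mathcal E=\sum_te_t$. Since $v_t\le2Lm_t$, Lemma 5 gives
$$\sum_t\mathbb E\|d_t\|_B^2\le2\mathcal E,\qquad\sum_t\sum_{s=1}^t\mathbb E\|d_t\|^2_{B_{\pi_s}}\le2K\mathcal E.\tag{10}$$
Using $B_i\preceq I/2$ and $\|g\|^2\le2\Gamma^2$, we have
$$\|d_{t+1}\|^2\le\|d_t\|^2-\|d_t\|^2_{B_{\pi_{t+1}}}+2\Gamma\|d_t\|_A+4\Gamma^2.$$
Let $X^2=\frac1K\sum_t\mathbb E\|d_t\|_A^2$. For every $r\le K$, summation yields
$$\mathbb E\|d_r\|^2+\sum_{t<r}e_t\le K(2\Gamma X+4\Gamma^2).$$
With (10), this gives $X^2\le3(2\Gamma X+4\Gamma^2)$. Therefore
$$X\le8\Gamma,\qquad\mathcal E\le20K\Gamma^2,\qquad\mathbb E\|Y_j\|_A^2\le\frac KkX^2\le128n\Gamma^2.\tag{11}$$

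*Step 2: bias.* Conditioning on $\pi_1,\dots,\pi_t$ gives $\mathbb Ed_{t+1}=(I-B)\mathbb Ed_t+g+b_t$, where
$$b_t=\frac1{N-t}\sum_{s=1}^t\mathbb E[(B_{\pi_s}-B)d_t].$$
For every fixed vector $a$, Cauchy–Schwarz gives
$$|\mathbb E\langle a,B_{\pi_s}d_t\rangle|\le\|a\|_B\big(\mathbb E\|d_t\|^2_{B_{\pi_s}}\big)^{1/2}.$$
Since $N-t\ge N/2$, it follows that
$$\|b_t\|_{B^{-1}}^2\le\frac{8K}{N^2}\sum_{s=1}^t\big(\mathbb E\|d_t\|^2_{B_{\pi_s}}+\mathbb E\|d_t\|_B^2\big).$$
By (10) and (11), $\sum_t\|b_t\|^2_{B^{-1}}\le640K\Gamma^2/M^2$. Hence $\sum_t\|b_t\|_{B^{-1}}\le26K\Gamma/M$.

Unrolling the recursion gives $\mathbb EY_j-Y_j^\circ=\sum_t\omega_{j,t}(B)b_t$, where
$$\omega_{j,t}(\lambda)=\frac1k\sum_{\substack{jk\le r<(j+1)k\\ r>t}}(1-\lambda)^{r-t-1}\in\Big[0,\min\Big\{1,\frac1{k\lambda}\Big\}\Big].$$
Thus $(\lambda+1/K)\,\omega_{j,t}(\lambda)\le4n/K$, and $\|A(\mathbb EY_j-Y_j^\circ)\|_{B^{-1}}\le104n\Gamma/M$. By Lemma 6,
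$$\|\Lambda b\|_{B^{-1}}\le80\cdot3^n\cdot104\,n\Gamma/M\le10^5\,n3^nG/M.\tag{12}$$

*Step 3: variance.* Given the unordered groups, their internal orders are independent. The covariance of two group outputs is therefore the covariance of $\mathbb E[Y\mid S]$ at two uniformly random disjoint $K$-sets.

For $N>2K$, the disjointness graph on $K$-sets has eigenvalues $(-1)^j\binom{N-K-j}{K-j}$ for $0\le j\le K$, where $j=0$ corresponds to the constant functions [18]. After division by the degree, all other eigenvalues have absolute value at most $K/(N-K)=1/(M-1)$.

In the $\Lambda$-inner product, each covariance is thus at most $\mathbb E\|Y\|_\Lambda^2/(M-1)$. By (11),
$$\mathbb E\|D-\mathbb ED\|_\Lambda^2\le\frac2M\mathbb E\|Y\|_\Lambda^2\le1280^2\,n9^nG^2/M.\tag{13}$$
Since $n3^n\le6^n\le M^{1/4}$ and $M\ge M_0$, (12) and (13) prove the lemma. □

*Theorem 4:* Let $N=MK$ and $\varepsilon\le\frac12$. For quadratic losses satisfying Assumptions 1 and 2, one of the two options, selected from $M$ and $K$ alone, is $\varepsilon$-accurate after
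$$O\Big(\Big(1+\sqrt{\frac\kappa{K\ell}}\Big)\log\frac1\varepsilon\Big)$$
rounds.

*Proof:* If $K=1$ or $M<M_0$, then $\ell=O(1)$ and Theorem 3 suffices. Otherwise use Option II.

Since $B\preceq\Lambda$, we have $\|b\|_\Lambda\le\|\Lambda b\|_{B^{-1}}$. Lemma 7 then gives $\mathbb E\|D-\Lambda^{-1}g\|_\Lambda^2\le G^2/8$ and $\mathbb E\|D\|_\Lambda^2\le9G^2/4$. Consequently,
$$\eta\,\mathbb EF(w^+)\le\eta F(y)+\mathbb E\big[-\langle g,D\rangle+\tfrac12\|D\|_\Lambda^2\big]\le\eta F(y)-\tfrac7{16}G^2.$$

Let $u=(1-\tau)w+\tau x^\star$ and $a=y-u=\tau(z-x^\star)$. Then
$$\begin{aligned}2\tau^2\,\mathbb E\big[\|z^+-x^\star\|_\Lambda^2-\|z-x^\star\|_\Lambda^2\big]&=-\langle g,a\rangle-\langle\Lambda b,a\rangle+\tfrac18\mathbb E\|D\|_\Lambda^2\\&\le-\langle g,a\rangle+\tfrac12\|a\|_B^2+\tfrac5{16}G^2.\end{aligned}$$

Add the two bounds and use
$$\eta F(y)-\langle g,a\rangle+\tfrac12\|a\|_B^2=\eta F(u)\le\eta\big((1-\tau)F(w)+\tau F(x^\star)\big).$$
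This proves (8) with $\|x\|_*^2=4\|x\|_\Lambda^2/\eta$. By (9) and $B\succeq\eta\mu I$, Lemma 4 applies with $Q=320(1+52\kappa/(nK))$. Finally, $n\ge\ell/16$. □

*Remark 2:* Let $N=MK\ge2$, $\kappa\ge N$, and $\varepsilon\le1/256$. Since $K\ell\le N$, Theorems 1–4 give the optimal worst-case round counts
$$R_{\rm cvx}=\Theta\Big(\sqrt{\frac\kappa K}\log\frac1\varepsilon\Big),\qquad R_{\rm quad}=\Theta\Big(\sqrt{\frac\kappa{K\ell}}\log\frac1\varepsilon\Big).$$
The first holds in both classes of schemes. The second holds for span schemes, and as an upper bound for black-box schemes. In either class, when $M\ge e^K$, general convex losses need $\Omega(\sqrt K)$ times as many rounds as quadratics.

*Remark 3:* The constant $M_0$ is very large and has not been optimized. Theorem 4 establishes the asymptotic order and does not show a benefit at practical network sizes.

## VII. Training Delay Analysis and Group Number Decision

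Consider the delay model of [1] with identical users and with the bandwidth and server split equally among $M$ groups. A visit takes $c_u+Mc_s$. Here $c_u$ is the user's computation time, and $c_s$ is the transmission and server time when these resources are undivided.

If the largest group has $K\ge N/M$ users, a round takes $K(c_u+Mc_s)$, apart from the initial broadcast, which we omit. We keep $M$ and $K$ fixed during training, but allow unequal groups and regrouping. Extra local queries are free in the lower bounds. Charging for them changes the cost of the schemes in Section V by only a constant factor.

Put $\rho=c_u/c_s$. Let $H(x)=x$ for general convex losses and either class of schemes. Let $H(x)=\min\{N,x\log(ex)\}$ for quadratic losses and span schemes.

*Theorem 5:* Let $N\ge2$ be a power of two, $\kappa\ge N$, $\varepsilon\le1/256$, and $1\le\rho\le N$. The least worst-case delay of an $\varepsilon$-accurate scheme, over all group numbers and groupings, is
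$$\Theta\Big(c_u\sqrt{\frac{\kappa N}{H(\rho)}}\log\frac1\varepsilon\Big).\tag{14}$$
This order is attained when $M$ is the largest power of two not exceeding $\rho$. The gain over the better of the optimal schemes with $M=1$ and $M=N$ is
$$\Theta\Big(\sqrt{H(\rho)}\,\min\{1,\sqrt N/\rho\}\Big).\tag{15}$$
Its maximum over $\rho$ is $\Theta(N^{1/4})$ in the convex case and $\Theta(N^{1/4}\sqrt{\log N})$ in the quadratic case.

*Proof:* In the convex case, $K\ge N/H(M)$. In the quadratic case, $K/\ell=\max\{1,K/\log(eM)\}\ge N/H(M)$. By Theorems 1 and 2, the delay is therefore at least a constant times
$$(c_u+Mc_s)\sqrt{\kappa N/H(M)}\,\log(1/\varepsilon).\tag{16}$$
Theorems 3 and 4 attain this order whenever $M$ divides $N$.

On $[1,N]$, $H(x)$ is nondecreasing and $H(x)/x^2$ is nonincreasing. For $M\le\rho$, keep only the term $c_u$ in (16). For $M\ge\rho$, keep only $Mc_s$. Both cases give the lower bound in (14). The stated choice of $M$ has $c_u+Mc_s\le2c_u$ and $H(M)\ge H(\rho)/4$, which gives the upper bound.

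Since $H(1)=1$ and $H(N)=N$, evaluating (16) at the endpoints gives (15). By the same monotonicity, the expression in (15) is largest at $\rho=\sqrt N$. □

*Remark 4:* The choice $M\approx c_u/c_s$ equalizes a user's own computation time and its time on the shared resources. In the range of Theorem 5, it does not depend on $\kappa$, on $\varepsilon$, or on whether the losses are quadratic.

## VIII. Conclusion

We have determined the worst-case round complexity of sequential-then-parallel training for smooth convex losses with a strongly convex average, when $\kappa\ge N$ and the dimension is unrestricted. For general losses, only the group size matters. For quadratics and span schemes, parallel groups save a further factor of order $\sqrt{\min\{K,\log(eM)\}}$. For identical users, these bounds also determine the largest possible delay gain from grouping. It remains open whether the quadratic lower bound holds for all black-box schemes.
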